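# The Stability Exponent of the Sliced Wasserstein Deficit for Singular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han proved that, for an absolutely continuous source $\mu$, the sliced Wasserstein deficit $\mathcal D=\frac1dW_2^2-SW_2^2$ vanishes only for homothetic transport maps. He obtained quadratic stability under a sliced Poincaré–Korn (SPK) inequality. We ask which power of the distance to the homotheties is controlled by $\mathcal D$ when $\mu$ is singular.

For every compactly supported $\mu$ not carried by a line, the optimal exponent lies between $2$ and $3$. For uniformly non-flat Ahlfors $s$-regular measures it equals $3-\min(s,1)$. When $s>1$, quadratic stability and the SPK inequality hold with constants independent of the ambient dimension and with no connectivity assumption. For self-similar measures satisfying the open set condition, the exponent equals
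$$2+\max_{0\le\rho\le1}\rho\bigl(1-D_{1/(1+\rho)}\bigr),$$
where $D_q$ is the Rényi dimension. The second term has the form of Gallager's error exponent for source coding.

## 1 Introduction

### 1.1 Background

Let $d\ge2$, and let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$. Write $\mu_\theta$ for the image of $\mu$ under $x\mapsto\theta\cdot x$, and $\sigma$ for the uniform probability on $\mathbb S^{d-1}$. The sliced Wasserstein distance [13] and its deficit are
$$SW_2^2(\mu,\nu)=\int W_2^2(\mu_\theta,\nu_\theta)\,d\sigma(\theta),\qquad \mathcal D(\mu,\nu)=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu)\ge0 .$$

For $\mu\ll\mathcal L^d$, Han [8] showed that zero deficit forces the Brenier map $T$ to belong to
$$\mathcal A_d=\{x\mapsto\lambda x+b:\ \lambda\in\mathbb R,\ b\in\mathbb R^d\}.$$
He introduced the ridge defect
$$\mathcal R_\mu(u)=\int\inf_h\|\theta\cdot u-h(\theta\cdot x)\|_{L^2(\mu)}^2\,d\sigma(\theta)$$
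and the constant $\kappa_{\rm SPK}(\mu)$. This is the infimum of $\mathcal R_\mu(u)/\operatorname{dist}^2_{L^2(\mu)}(u,\mathcal A_d)$ over $u\notin\mathcal A_d$ in the $L^2(\mu)$-closure of the gradients of test functions. For $T$ in that closure he proved
$$\operatorname{dist}^2_{L^2(\mu)}(T,\mathcal A_d)\le\frac{\Lambda}{\kappa_{\rm SPK}(\mu)}\,\mathcal D(\mu,\nu),$$
where $\Lambda$ bounds the Lipschitz constants of the projected monotone maps. He also showed that $\kappa_{\rm SPK}>0$ for isotropic Gaussians and their bounded perturbations.

Finitely supported measures behave differently. Park and Slepčev [12, Theorem 5.5] showed that near them, in the $W_\infty$ distance, the deficit is of smaller order than $W_2^2$. Quadratic stability therefore fails. Recent sharp comparisons between Wasserstein distances and their sliced variants [2, 10, 14] concern the opposite regime, in which the sliced distance is as small as possible.

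We ask what happens between atoms and densities. How large must a measure be for quadratic stability to hold, and what replaces it otherwise? We know of no earlier treatment of this question.

### 1.2 Main results

Let $L_\mu$ be the diameter of $S=\operatorname{spt}\mu$. We say that $\mu$ satisfies $(\mathrm S_p)$ if there is a constant $C$ such that
$$\inf_{a\in\mathcal A_d}\int|y-a(x)|^p\,d\gamma(x,y)\le C\,\frac{L_\nu^{p-1}}{L_\mu}\;d\,\mathcal D(\mu,\nu)\tag{S$_p$}$$
for every compactly supported $\nu$ and every optimal plan $\gamma$ between $\mu$ and $\nu$. The powers of the diameters are dictated by scaling. The *stability exponent* $p_*(\mu)$ is the infimum of these $p\ge1$. Since $L_\nu\le\Lambda L_\mu$, the inequality $(\mathrm S_2)$ implies an estimate of Han's form, and it remains meaningful when $\Lambda=\infty$.

**Theorem 1.1 (Rigidity and cubic stability).** *Suppose that $S$ is not contained in a line, and let $\Sigma$ be the covariance matrix of $\mu$. Then $(\mathrm S_3)$ holds with*
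$$C=C_0\left(\frac{L_\mu^4}{(\operatorname{Tr}\Sigma)^2-\operatorname{Tr}\Sigma^2}\right)^{9/2},$$
*where $C_0$ is universal. In particular, $\mathcal D(\mu,\nu)=0$ if and only if $\nu$ is the image of $\mu$ under some map $\lambda x+b$ with $\lambda\ge0$. Moreover $2\le p_*(\mu)\le3$, and $p_*(\mu)=3$ if $S$ is finite.*

The measure $\mu$ is *Ahlfors $s$-regular*, where $s>0$, with constant $A$ if
$$A^{-1}(r/L_\mu)^s\le\mu(B(x,r))\le A(r/L_\mu)^s\qquad(x\in S,\ 0<r\le L_\mu).$$
It is *uniformly non-flat* with constant $\beta_0$ if, for every line $\ell$, each of these balls contains a point of $S$ at distance at least $\beta_0r$ from $\ell$.

**Theorem 1.2 (Regular measures).** *Let $\mu$ be Ahlfors $s$-regular.*

1. *If $s>1$, then $p_*(\mu)=2$ and $(\mathrm S_2)$ holds with $C=C(s,A)$. Moreover*
$$d\,\mathcal R_\mu(u)\ge c(s,A)\operatorname{dist}^2_{L^2(\mu)}(u,\mathcal A_d)\qquad\text{for all }u\in L^2(\mu;\mathbb R^d).$$
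2. *If $s\le1$ and $\mu$ is uniformly non-flat, then $p_*(\mu)=3-s$. For each $p>3-s$, $(\mathrm S_p)$ holds with $C=C(s,A,\beta_0,p)$.*
3. *If $s<1$, then $\mathcal R_\mu\equiv0$.*

None of these constants depends on $d$. The first part applies to totally disconnected sets, so the SPK inequality does not require a Poincaré inequality.

For inhomogeneous measures the answer involves more than the Hausdorff dimension. Let $f_1,\dots,f_n$ be contracting similarities with ratios $r_i$ that satisfy the open set condition. Let $\mu=\sum_iw_i(f_i)_\#\mu$, where $(w_i)$ is a positive probability vector. Define $\vartheta(q)$ and the Rényi dimensions $D_q$ by
$$\sum_iw_i^q\,r_i^{\vartheta(q)}=1,\qquad D_q=\frac{\vartheta(q)}{1-q},\qquad D_1=\dim_H\mu=\frac{\sum w_i\log w_i}{\sum w_i\log r_i}.$$

**Theorem 1.3 (Self-similar measures).** *If $S$ is not contained in a line, then*
$$p_*(\mu)=2+\max_{0\le\rho\le1}\rho\bigl(1-D_{1/(1+\rho)}\bigr).$$
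*In particular, $p_*=2$ exactly when $D_1\ge1$, and $p_*=3-D_{1/2}$ when $\dim_HS\le1$. If $D_1>1$, then $(\mathrm S_2)$ holds and $\kappa_{\rm SPK}(\mu)>0$. If $D_1<1$, then $\mathcal R_\mu\equiv0$.*

For example, the four-corner Cantor set of ratio $1/4$ gives $p_*=3-\log_2\sum_i\sqrt{w_i}$. As the weights vary, this takes every value in $[2,3)$.

The exponent is seen by every smooth non-homothetic perturbation.

**Theorem 1.4 (Exact order of the deficit).** *Let $\mu$ be as in Theorem 1.2(1), Theorem 1.2(2) or Theorem 1.3. Let $\psi\in C_c^2(\mathbb R^d)$, and suppose that $\nabla\psi$ does not agree on $S$ with an element of $\mathcal A_d$. Then*
$$\mathcal D\bigl(\mu,(\mathrm{id}+\varepsilon\nabla\psi)_\#\mu\bigr)=\varepsilon^{\,p_*(\mu)+o(1)}\qquad(\varepsilon\downarrow0).$$

To see where the formula comes from, regard a projection at resolution $\varepsilon$ as a random code with about $1/\varepsilon$ words. The deficit behaves like $\varepsilon^2$ times the probability of a decoding error. Our upper bound adapts Gallager's estimate for that probability [6]. The lower bound must show that collisions cannot accumulate on a few lines. Below dimension one this rests on the thin-tube theorem of Orponen, Shmerkin and Wang [11], which underlies their continuum version of Beck's theorem. The use of one-dimensional Fenchel gaps and of a three-point argument comes from [8].

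**Further research.** We do not decide whether $(\mathrm S_p)$ holds at the endpoint $p=p_*$ for regular or self-similar measures of dimension at most one. We also do not determine $p_*$ for regular measures of dimension at most one that fail to be uniformly non-flat.

**Organization.** Section 2 proves the cubic estimate. Section 3 proves stability under an abstract dimension hypothesis, and Section 4 gives the matching upper bounds. Section 5 treats regular and self-similar measures. The appendix contains the projection estimate.

## 2 Rigidity and cubic stability

### 2.1 Deficit decomposition

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. The symbols $\mathbb E,\mathbb P$ refer to $g$. For any coupling $\gamma$ of $\mu$ and $\nu$, put
$$\Delta(\gamma)=\mathbb E\left[\int|g\cdot(x-y)|^2\,d\gamma-W_2^2(\mu_g,\nu_g)\right].$$
If $\gamma$ is optimal, then $\Delta(\gamma)=d\,\mathcal D(\mu,\nu)$. We prove our lower bounds on $\Delta$ for all couplings.

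After expanding the squares, the bracket is twice the difference between the maximal covariance of $\mu_g,\nu_g$ and their covariance under $\gamma$. Hence $\Delta$ is homogeneous of degree one in each of $x$ and $y$. **We therefore assume $L_\mu=1$ throughout, and $L_\nu\le1$ in Sections 2 and 3.**

We write $z=(x,y)$. For a pair $(z,z')$ we put $\xi=x-x'$ and $\zeta=y-y'$.

**Lemma 2.1 (Fenchel gaps).** *There is a jointly Borel function $F_g(z)\ge0$, defined for $z\in S\times\operatorname{spt}\nu$, such that $e(z):=\mathbb EF_g(z)$ satisfies $\int e\,d\gamma=\Delta$, and*
$$F_g(z)+F_g(z')\ge-2(g\cdot\xi)(g\cdot\zeta).$$

*Proof.* Let $f_g$ be the primitive, vanishing at $0$, of the quantile function of $\nu_g$ composed with the distribution function of $\mu_g$. It is convex, and the monotone coupling is concentrated on the graph of $\partial f_g$. Set
$$F_g(z)=2\bigl[f_g(g\cdot x)+f_g^*(g\cdot y)-(g\cdot x)(g\cdot y)\bigr].$$
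The maximal value of $\int(g\cdot x)(g\cdot y)$ over couplings is $\int f_g\,d\mu_g+\int f_g^*\,d\nu_g$, which gives the identity. For the inequality, apply the Fenchel–Young inequality to $(g\cdot x,g\cdot y')$ and to $(g\cdot x',g\cdot y)$. ∎

For $t,r>0$, call a pair $(z,z')$ *$(t,r)$-skew* if
$$|\xi|\le r\qquad\text{and}\qquad|\xi\wedge\zeta|\ge t\max(r,|\zeta|).$$

**Lemma 2.2 (Skew pairs).** *There is a universal $c_0>0$ with the following property. If $(z,z')$ is $(t,r)$-skew and $v\in\mathbb R^d$, then with probability at least $c_0t/r$,*
$$|g\cdot\xi|\le t,\qquad|g\cdot v|\le4|v|,\qquad F_g(z)+F_g(z')\ge t^2 .$$
*In particular,*
$$e(z)+e(z')\ge c_0t^3/r.\tag{2.1}$$

*Proof.* Choose orthonormal coordinates in which $\xi=|\xi|e_1$, $\zeta=\zeta_1e_1+\zeta_2e_2$ with $\zeta_2>0$, and $v\in\operatorname{span}(e_1,e_2,e_3)$. Omit $e_3$ if $d=2$. Put $\varepsilon=t/|\xi|$. Skewness gives $\zeta_2\ge t$ and $\varepsilon|\zeta|\le\zeta_2$, so $t/r\le\varepsilon\le1$. The event
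$$\varepsilon/2\le g_1\le\varepsilon,\qquad-3\le g_2\le-2,\qquad|g_3|\le1$$
has probability at least $c_0\varepsilon$. On it we have $t/2\le g\cdot\xi\le t$, $g\cdot\zeta\le-\zeta_2\le-t$ and $|g\cdot v|\le4|v|$. Now apply Lemma 2.1. ∎

### 2.2 The cubic estimate

The triangle inequality for the sine of the angle between two lines reads
$$|v|\,|v_1\wedge v_2|\le|v_2|\,|v\wedge v_1|+|v_1|\,|v\wedge v_2|.\tag{2.2}$$
If $a\in\mathcal A_d$ and $u(z)=y-a(x)$, then $\xi\wedge\zeta=\xi\wedge(u(z)-u(z'))$.

*Proof of Theorem 1.1, except for the lower bounds on $p_*$.* Take points $z_0,\dots,z_3$. Put $\xi_{ij}=x_i-x_j$ and $\zeta_{ij}=y_i-y_j$, and let
$$V=|\xi_{21}\wedge\xi_{31}|\le1,\qquad w=\max_{i,j}|\xi_{ij}\wedge\zeta_{ij}|.$$
By (2.1) with $r=1$, we have $c_0w^3\le\sum_ie(z_i)$.

Suppose $V>0$. Choose $a\in\mathcal A_d$, depending only on $z_1,z_2$, so that $u_i=y_i-a(x_i)$ satisfies $u_1=0$ and $u_2\perp\xi_{21}$. Then $|u_2|\le w/V$. Next, $|u_3\wedge\xi_{31}|\le w$ and $|u_3\wedge\xi_{32}|\le2w/V$, so (2.2) gives $|u_3|\le3w/V^2$. Finally, $|u_0\wedge\xi_{0i}|\le w+|u_i|$. Taking differences,
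$$|u_0\wedge\xi_{21}|\le3w/V,\qquad|u_0\wedge\xi_{31}|\le5w/V^2,$$
and so $|u_0|\le8w/V^3$. Thus $V^9|u_0|^3\le512\,c_0^{-1}\sum_ie(z_i)$. Integrating first in $z_0$ and then in the other points gives
$$\int V^9\,d\mu^{\otimes3}\cdot\inf_{a\in\mathcal A_d}\int|y-a(x)|^3\,d\gamma\le2048\,c_0^{-1}\Delta .$$
Since $\int V^2d\mu^{\otimes3}=3((\operatorname{Tr}\Sigma)^2-\operatorname{Tr}\Sigma^2)$, Jensen's inequality yields $(\mathrm S_3)$.

If $\mathcal D=0$, it follows that $y=\lambda x+b$ almost everywhere, and monotonicity of optimal plans gives $\lambda\ge0$. Conversely, such a map is monotone in every projection and has zero deficit. ∎

The lower bounds on $p_*$ are proved in Section 4.

## 3 Stability under a dimension hypothesis

### 3.1 Guide measures

Let $m$ be a second probability measure on $S$, and let $S_0\subset S$ have full measure for both $m$ and $\mu$. Consider successively finer finite Borel partitions $\mathcal Q_j$ of $S_0$, with $\mathcal Q_0=\{S_0\}$. We call $Q\in\mathcal Q_j$ a *cube of size* $r=2^{-j}$, and we require $\operatorname{diam}Q\le r$ and $m(Q),\mu(Q)>0$. Its *children* are the members of $\mathcal Q_{j+1}$ that it contains. Write $m_Q,\mu_Q,\gamma_Q$ for the measures conditioned on $x\in Q$.

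For $s>0$ and $I\ge0$, we call $m$ an *$(s,I)$-guide* for $\mu$ if the following hold uniformly over all cubes $Q$, with $r=2^{-j}$ the size of $Q$.

- **(G1)** There is $b_0\in(0,1]$ such that $m_Q(Q')\ge b_0$ for each child $Q'$.
- **(G2)** There is a function $\omega$ with $\omega(0+)=0$ such that $m_Q$ and $\mu_Q$ give mass at most $\omega(\delta)$ to the closed $\delta r$-neighbourhood of any line.
- **(G3)** For each $\eta>0$ there are a constant $K(\eta)$ and Borel sets $G\subset Q$ with $m_Q(G)\ge1-\eta$ such that
$$m_Q(G\cap B(x,\delta r))\le K\delta^s\quad\text{for all }x,\delta,$$
$$m_Q(Q')\le K2^{kI}\mu_Q(Q')\quad\text{for all }k\ge0\text{ and all }Q'\in\mathcal Q_{j+k}\text{ meeting }G .$$

Thus $s$ bounds the dimension of $m$ from below, while $I$ bounds its relative entropy per scale with respect to $\mu$.

**Proposition 3.1.** *If $\mu$ has an $(s,I)$-guide, then $(\mathrm S_p)$ holds for every $p>2+I+(1-s)_+$.*

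**Proposition 3.2.** *If $\mu$ is an $(s,0)$-guide for itself with $s>1$, then $(\mathrm S_2)$ holds.*

Fix $\alpha\in(0,1]$ with $\alpha<s$. In this section, constants depend only on $\alpha$, $p$ and the data in (G1)–(G3), and never on $d$. By Section 2 we may assume $\Delta>0$.

### 3.2 Local estimates

**Lemma 3.3 (Thin slabs).** *For every $\eta>0$ there is $K$ such that, for every cube $Q$ of size $r$, every $\varepsilon>0$ and every Borel function $h$ with $0\le h\le1$,*
$$\mathbb E\iint_{|x-x'|\ge\eta r}h(g,x)\,\mathbf 1_{\{|g\cdot(x-x')|\le\varepsilon r\}}\,dm_Q\,dm_Q\le K\varepsilon^\alpha\,\mathbb E\int h(g,x)\,dm_Q+\eta\varepsilon .$$

This is proved in Appendix A. Put
$$P_t(z)=\mathbb P\bigl(F_g(z)\ge t^2/2\bigr),$$
so that $e\ge t^2P_t/2$.

**Lemma 3.4 (Cost of many skew pairs).** *Let $Q$ have size $r$. Let $\pi$ be the law of a pair $(\hat x,z)$ with $\hat x\sim m_Q$, $z\in Q\times\operatorname{spt}\nu$ and $|\hat x-x|\le t$. Let $G$ be a Borel set. Suppose that, with $\pi^{\otimes2}$-probability at least $\eta$, both $\hat x$ and $\hat x'$ lie in $G$ and $(z,z')$ is $(t,r)$-skew. Then*
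$$\int\mathbf 1_G(\hat x)P_t(z)\,d\pi\ge c(\eta)\,(t/r)^{1-\alpha}.$$

*Proof.* Choose $\eta'\le c_0\eta/72$ with $\omega(\eta')\le\eta/2$. Discard the pairs with $|\hat x-\hat x'|<\eta'r$. A set of measure at least $\eta/2$ remains.

For each remaining pair apply Lemma 2.2 with $v=\hat x-\hat x'-\xi$, so that $|v|\le2t$. With probability at least $c_0t/r$, we have $|g\cdot(\hat x-\hat x')|\le9t$ and one of $F_g(z),F_g(z')$ is at least $t^2/2$. Put
$$h(g,\hat x)=\mathbf 1_G(\hat x)\,\pi\bigl(F_g\ge t^2/2\mid\hat x\bigr).$$
Symmetry and Lemma 3.3 give
$$\frac{c_0\eta t}{2r}\le2K\Bigl(\frac{9t}r\Bigr)^\alpha\int\mathbf 1_GP_t\,d\pi+\frac{18\eta't}{r}.$$
The last term is at most half the left side. ∎

Fix $\eta_0=b_0/16$ and $\beta\in(0,1]$ with $\omega(2\beta)\le\eta_0$. A law $\pi$ of $z\in Q\times\operatorname{spt}\nu$ is *spread* if
$$\pi\{\operatorname{dist}(x,\ell)\le\beta r\}\le\eta_0\qquad\text{for every line }\ell.$$
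By (G2), $\gamma_Q$ is spread. For $a(x)=\lambda x+b$, write $\langle a\rangle=1+|\lambda|$. Put $C_1=12\beta^{-3}$.

**Lemma 3.5 (Fitting a homothety).** *Let $\pi$ be spread and $t\le\beta^2r/4$. Suppose that the $(t,r)$-skew pairs have $\pi^{\otimes2}$-measure at most $\eta_0/8$. Then some $a\in\mathcal A_d$ satisfies*
$$\pi\{|y-a(x)|>C_1\langle a\rangle t\}\le3\eta_0 .$$
*Moreover $\langle a\rangle\le1+1/(\beta r)$, and $|y-a(x)|\le\langle a\rangle$ on $S\times\operatorname{spt}\nu$.*

*Proof.* By Markov's inequality, the points that are skew with a set of measure greater than $\eta_0$ have measure at most $1/8$. Since $2/8+\eta_0/8+\eta_0<1$, we can choose $z_1,z_2$ outside this set, not skew with each other, with $|x_1-x_2|\ge\beta r$.

Choose $a$ so that $u=y-a(x)$ satisfies $u(z_1)=0$ and $u(z_2)\perp x_1-x_2$. Its slope has absolute value at most $|y_1-y_2|/|x_1-x_2|$. The last two assertions follow.

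Now rescale $x,y,t$ by $1/r$. A non-skew pair satisfies
$$|\xi\wedge(u-u')|\le t(\langle a\rangle+|u|+|u'|).$$
For $(z_1,z_2)$ this gives $|u(z_2)|\le2t\langle a\rangle/\beta$. Outside a set of measure $3\eta_0$, the point $z$ is skew with neither $z_1$ nor $z_2$, and $x$ is at distance at least $\beta$ from the line through $x_1,x_2$. For such $z$, (2.2) gives
$$\beta^2|u|\le|u\wedge(x-x_1)|+|u\wedge(x-x_2)|\le2t(\langle a\rangle+|u|)+2|u(z_2)|.$$
Since $2t\le\beta^2/2$, we obtain $|u|\le12\beta^{-3}\langle a\rangle t$. ∎

**Lemma 3.6 (Outliers create skew pairs).** *Let $\pi$ be spread, $t\le\beta r/8$, and $u=y-a(x)$ with $a\in\mathcal A_d$. Suppose that $x\in Q$ and $|u(z)|\ge8\langle a\rangle t/\beta$. Then, outside a set of $\pi$-measure $\eta_0$, every $z'$ with $|u(z')|\le\beta|u(z)|/2$ is $(t,r)$-skew with $z$.*

*Proof.* Exclude the points $x'$ within $\beta r$ of the line $x+\mathbb Ru(z)$. For the others, $|\xi\wedge\zeta|\ge\beta r|u(z)|/2$. On the other hand,
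$$t\max(r,|\zeta|)\le t\bigl(\langle a\rangle r+2|u(z)|\bigr)\le\tfrac38\beta r|u(z)|.\qquad∎$$

### 3.3 Proof of Proposition 3.1

Choose $\alpha$ so that $p_0:=3-\alpha+I<p$. Fix a large integer constant $k$ and then a small constant $c_1>0$. Let $N\ge k$ and $t=2^{-N}$. For $Q\in\mathcal Q_j$ with $j\le N-k$, define a law of $(\hat x,z)$ by
$$\pi_Q=\sum_{R\in\mathcal Q_N,\ R\subset Q}m_Q(R)\;m_R\otimes\gamma_R .$$
This law follows the guide down to scale $t$ and follows $\gamma$ below that scale. We have $\hat x\sim m_Q$ and $|\hat x-x|\le t$. If $2^{-k}\le\beta^2/8$, the law of $z$ is spread. If $Q'$ is a child of $Q$, then $\pi_Q\ge b_0\pi_{Q'}$.

Call $Q$ *cheap* if $\int e\,d\gamma_Q\le c_1t^{p_0}$. Call a point $z$ *cheap* if $e(z)\le c_1t^{p_0}$ and all cubes of levels $0,\dots,N-k$ containing $x$ are cheap. The maximal cubes that are not cheap are disjoint. Markov's inequality therefore gives
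$$\gamma\{z\text{ is not cheap}\}\le2\Delta/(c_1t^{p_0}).\tag{3.1}$$
We assume for now that $S_0$ is cheap.

**Step 1: every cheap cube has a fit.** Take $G$ from (G3) with $\eta=\eta_0/32$. For a cheap cube $Q$,
$$\int\mathbf 1_G(\hat x)e(z)\,d\pi_Q\le Kt^{-I}\int e\,d\gamma_Q\le Kc_1t^{3-\alpha}.\tag{3.2}$$
Suppose the $(t,r)$-skew pairs had measure greater than $\eta_0/8$. Those with $\hat x,\hat x'\in G$ would then have measure at least $\eta_0/16$. Lemma 3.4 would bound the left side of (3.2) below by $ct^{3-\alpha}$, which is impossible for small $c_1$. So Lemma 3.5 provides $a_Q\in\mathcal A_d$ with
$$\pi_Q\{|y-a_Q(x)|>C_1\langle a_Q\rangle t\}\le3\eta_0.\tag{3.3}$$

**Step 2: consecutive fits are close.** Let $Q$ and its child $Q'$ be cheap. Both fits hold on a set of $\pi_{Q'}$-measure at least $1-3\eta_0/b_0-3\eta_0>\eta_0$. Since $\pi_{Q'}$ is spread, this set contains two points whose $x$-coordinates are at least $\beta r/2$ apart. Comparing the fits at these points yields
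$$r\,|\lambda_Q-\lambda_{Q'}|+\sup_{Q'}|a_Q-a_{Q'}|\le Ct\bigl(\langle a_Q\rangle+\langle a_{Q'}\rangle\bigr),$$
where $\lambda_Q,\lambda_{Q'}$ are the slopes and $C$ does not depend on $k$.

For large $k$ it follows that $\langle a_{Q'}\rangle\le(1+Ct/r)\langle a_Q\rangle$. Along a chain of cubes, the sum of the ratios $t/r$ is at most $2^{1-k}$, and $\langle a_{S_0}\rangle\le1+1/\beta$. Hence, along any chain of cheap cubes starting at $S_0$,
$$\langle a_Q\rangle\le C,\qquad\sup_Q|a_Q-a_{S_0}|\le CNt.\tag{3.4}$$

**Step 3: cheap points follow the last fit.** Let $z$ be cheap, and let $Q\in\mathcal Q_{N-k}$ contain $x$. Suppose $|y-a_Q(x)|>C_2t$, where $C_2$ is a large constant. By (3.3), (3.4) and Lemma 3.6, there is a set of $(\hat x',z')$ of $\pi_Q$-measure at least $1/2$ on which $\hat x'\in G$ and $(z,z')$ is $(t,2^kt)$-skew. Averaging (2.1) over this set and using (3.2) gives
$$c_02^{-k}t^2\le e(z)+2Kc_1t^{3-\alpha}\le(1+2K)c_1t^2 .$$
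This is false for small $c_1$, so $|y-a_Q(x)|\le C_2t$. Write $a_N$ for the fit $a_{S_0}$ obtained with $t=2^{-N}$. By (3.1) and (3.4),
$$\gamma\{|y-a_N(x)|>CN2^{-N}\}\le2c_1^{-1}\Delta\,2^{Np_0}.\tag{3.5}$$

**Step 4: summation.** Let $n$ be the largest integer with $2c_1^{-1}\Delta2^{np_0}\le1/4$, so that $2^{-np_0}\le C\Delta$. If $n<k$, then $\Delta\ge c$ and a constant map $a$ proves $(\mathrm S_p)$.

Otherwise $S_0$ is cheap for each $N$ with $k\le N\le n$. The fits $a_N$ and $a_n$ hold together on a set of $\gamma$-measure at least $1/2$. Since $\gamma$ is spread, the two-point comparison gives $\sup_S|a_N-a_n|\le CN2^{-N}$. So (3.5) holds with $a_n$ in place of $a_N$, after enlarging $C$. Also $|y-a_n(x)|\le C$. Therefore
$$\int|y-a_n(x)|^p\,d\gamma\le C(n2^{-n})^p+C\Delta\sum_{N=k}^n(N2^{-N})^p\,2^{Np_0}\le C\Delta .\qquad∎$$

### 3.4 Proof of Proposition 3.2

To reach the endpoint we use a stopping time and a good-$\lambda$ inequality, in the manner of John–Nirenberg and Burkholder–Gundy. Take $\alpha=1$. We apply Lemma 3.4 with $\hat x=x$, $\pi=\gamma_Q$ and $G=Q$.

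Let $t_0=C\sqrt\Delta$ with $C$ large. By Lemma 3.4, the $(t_0,1)$-skew pairs have measure at most $\eta_0/8$. If $t_0>\beta^2/4$, a constant map $a$ proves $(\mathrm S_2)$. Otherwise Lemma 3.5 gives $a$ such that $u=y-a(x)$ satisfies
$$|u|\le\langle a\rangle\le C,\qquad\gamma\{|u|>C_1\langle a\rangle t_0\}\le1/4 .$$
Put $M=8\langle a\rangle/\beta$ and $t_1=3\beta^{-3}t_0$. For $t\ge t_1$, set
$$U=\{|u|>Mt\},\qquad V=\{|u|>\beta Mt/2\}.$$
Then $\gamma(V)\le1/4$. We claim that, for every $\delta>0$,
$$\gamma(U)\le\delta\,\gamma(V)+C_\delta\int P_t\,d\gamma.\tag{3.6}$$

If $t>\beta/8$, then $U$ is empty. Otherwise let $J$ be the largest integer with $2^{-J}\ge8t/\beta$. Subdivide, starting from $S_0$. Stop at $Q$ as soon as $Q\in\mathcal Q_J$ or some child $Q'$ has $\gamma_{Q'}(V)>1/4$. The stopping cubes partition $S_0$, and each satisfies $\gamma_Q(V)\le1/4$. By Lemma 3.6, the $(t,r)$-skew pairs have $\gamma_Q^{\otimes2}$-measure at least $\gamma_Q(U)/2$. There are two cases.

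- If $Q\in\mathcal Q_J$, Lemma 2.2 gives $P_t(z)+P_t(z')\ge c_0\beta/16$ for each skew pair. Integration gives $\gamma_Q(U)\le C\int P_t\,d\gamma_Q$.
- Otherwise $\gamma_Q(V)\ge b_0/4$. If $\gamma_Q(U)\le\delta b_0/4$, then $\gamma_Q(U)\le\delta\gamma_Q(V)$. If not, Lemma 3.4 gives $\int P_t\,d\gamma_Q\ge c_\delta\ge c_\delta\gamma_Q(U)$.

Summing over the stopping cubes proves (3.6).

Multiply (3.6) by $2t$ and integrate over $t\ge t_1$. Since $\int_0^\infty tP_t(z)\,dt=e(z)$, we get
$$\frac{\|u\|_{L^2(\gamma)}^2}{M^2}-t_1^2\le\frac{4\delta}{\beta^2}\,\frac{\|u\|_{L^2(\gamma)}^2}{M^2}+2C_\delta\Delta .$$
The choice $\delta=\beta^2/8$ finishes the proof. ∎

## 4 Small perturbations and obstructions

For a bounded vector field $u$, let $\gamma_\varepsilon=(\mathrm{id},\mathrm{id}+\varepsilon u)_\#\mu$, with second marginal $\nu_\varepsilon$. Let $\Delta_\theta(\varepsilon)$ be the optimality gap of $\gamma_\varepsilon$ in the direction $\theta$. Thus
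$$\Delta(\gamma_\varepsilon)=d\int\Delta_\theta(\varepsilon)\,d\sigma(\theta).$$

**Lemma 4.1.** *If $\operatorname{Lip}h\le1/(2\varepsilon)$, then $\Delta_\theta(\varepsilon)\le2\varepsilon^2\|\theta\cdot u-h(\theta\cdot x)\|_{L^2(\mu)}^2$.*

*Proof.* Let $f'=\mathrm{id}+\varepsilon h$. Since $f''\ge1/2$, the derivative of $f^*$ is $2$-Lipschitz. Hence
$$f(\tau)+f^*(\tau')-\tau\tau'\le|\tau'-f'(\tau)|^2\qquad(\tau,\tau'\in\mathbb R).$$
By weak duality, $\Delta_\theta(\varepsilon)$ is at most twice the $\gamma_\varepsilon$-integral of the left side at $(\theta\cdot x,\theta\cdot y)$. ∎

**Corollary 4.2 (The SPK inequality).** *Under the hypothesis of Proposition 3.2, $\operatorname{dist}^2_{L^2(\mu)}(u,\mathcal A_d)\le Cd\,\mathcal R_\mu(u)$ for all $u\in L^2(\mu;\mathbb R^d)$, with $C$ independent of $d$.*

*Proof.* Both sides are continuous on $L^2$, so we may take $u$ bounded. Lipschitz functions are dense in $L^2(\mu_\theta)$, and $\Delta_\theta(\varepsilon)\le\varepsilon^2\|u\|_\infty^2$. Lemma 4.1 and Fatou's lemma give
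$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}\Delta(\gamma_\varepsilon)\le2d\,\mathcal R_\mu(u).$$
Proposition 3.2 was proved for all couplings. It gives $\varepsilon^2\operatorname{dist}^2(u,\mathcal A_d)\le CL_{\nu_\varepsilon}\Delta(\gamma_\varepsilon)$, and $L_{\nu_\varepsilon}\to1$. ∎

**Lemma 4.3 (Gallager-type bound).** *Let $u$ be $1$-Lipschitz and $0<\varepsilon\le1$. Let $\mathcal Q$ be a finite partition, up to a $\mu$-null set, into sets of positive measure and diameter at most $\varepsilon$. For $\rho\in[0,1]$ and $q=1/(1+\rho)$,*
$$\mathcal R_\mu(u)+\varepsilon^{-2}\Delta(\gamma_\varepsilon)\le C_d\,\varepsilon^\rho\Bigl(\sum_{Q\in\mathcal Q}\mu(Q)^q\Bigr)^{1+\rho}.$$

*Proof.* Let $\mu^{\theta,\tau}$ be the probability measure proportional to $e^{-|\tau-\theta\cdot x'|/(2\varepsilon)}\,d\mu(x')$. Set
$$h_\theta(\tau)=\int\theta\cdot u\,d\mu^{\theta,\tau}.$$
The derivative of $h_\theta$ is the covariance of $\theta\cdot u$ with a function bounded by $1/(2\varepsilon)$. Since $\theta\cdot u$ has oscillation at most $1$ on $S$, we get $\operatorname{Lip}h_\theta\le1/(2\varepsilon)$.

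Fix $x\in Q$ and points $x_R\in R$ for $R\in\mathcal Q$. Put $k_R=e^{-|\theta\cdot(x-x_R)|/(2\varepsilon)}$. Then
$$\mu^{\theta,\theta\cdot x}(R)\le\min\Bigl(1,\frac{3k_R\,\mu(R)}{\mu(Q)}\Bigr)\le3\Bigl(\frac{k_R\,\mu(R)}{\mu(Q)}\Bigr)^q .$$
The error $|\theta\cdot u(x)-h_\theta(\theta\cdot x)|$ is at most $1$. It is also at most $\sum_R(|x-x_R|+\varepsilon)\,\mu^{\theta,\theta\cdot x}(R)$. Since $q\ge1/2$, we have $\int k_R^q\,d\sigma\le C_d\,\varepsilon/(|x-x_R|+\varepsilon)$. Therefore
$$\int|\theta\cdot u(x)-h_\theta(\theta\cdot x)|^2\,d\sigma\le\min\Bigl(1,\ C_d\,\varepsilon\,\mu(Q)^{-q}\sum_R\mu(R)^q\Bigr).$$
Use $\min(1,v)\le v^\rho$, integrate in $x$, and note that $1-q\rho=q$. The definition of $\mathcal R_\mu$ and Lemma 4.1 give the result. ∎

Now let $u=\nabla\psi$ be as in Theorem 1.4. Such a $\psi$ exists whenever $S$ has two points $x_1,x_2$: make its gradient vanish at $x_1$, and make it nonzero and orthogonal to $x_2-x_1$ at $x_2$. For small $\varepsilon$, the map $\mathrm{id}+\varepsilon u$ is the gradient of a convex function, so $\gamma_\varepsilon$ is optimal. The left side of $(\mathrm S_p)$ equals $c\,\varepsilon^p$ with $c>0$. Consequently
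$$(\mathrm S_p)\ \Longrightarrow\ \mathcal D(\mu,\nu_\varepsilon)\ge c\,\varepsilon^p\quad\text{for small }\varepsilon.\tag{4.1}$$

Lemma 4.3 applies after multiplying $u$ by a constant. With $\rho=0$ it gives $\mathcal D=O(\varepsilon^2)$, so $p_*\ge2$. If $S$ is finite, the partition into atoms and $\rho=1$ give $\mathcal D=O(\varepsilon^3)$, in agreement with [12]. So $p_*=3$ in that case. This completes the proof of Theorem 1.1.

## 5 Regular and self-similar measures

### 5.1 Ahlfors regular measures

*Proof of Theorem 1.2.* Christ's construction [3, Theorem 11], after reindexing, gives partitions $\mathcal Q_j$ as in Section 3.1 with $\mu(Q)\asymp2^{-js}$. The constants depend only on $s$ and $A$. With $m=\mu$, $I=0$ and $G=Q$, conditions (G1) and (G3) hold.

For (G2), let $Y$ be the set of points of $Q$ within $\delta r$ of a line $\ell$, where $\delta<1$. If $s>1$, cover $Y$ by $C/\delta$ balls of radius $2\delta r$. This gives $\mu_Q(Y)\le C\delta^{s-1}$.

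If $\mu$ is uniformly non-flat, let $\delta r\le t\le r$, and take a maximal $4t$-separated set $\{x_i\}$ in $Y$. It has at least $c\,\mu(Y)t^{-s}$ points. Choose $x_i'\in S\cap B(x_i,t)$ at distance at least $\beta_0t$ from $\ell$. The balls $B(x_i',\beta_0t/2)$ are disjoint and have total mass at least $c\,\mu(Y)$. They lie in a fixed ball of radius $3r$ and in the shell
$$\{\beta_0t/2\le\operatorname{dist}(\cdot,\ell)\le3t\}.$$
For $t=r(\beta_0/7)^l$, $l=0,1,\dots$, these shells are disjoint. Hence $\mu_Q(Y)\le C/\log(1/\delta)$.

In both cases $\mu$ is an $(s,0)$-guide for itself. Proposition 3.2 and Corollary 4.2 prove (1). Proposition 3.1 proves the inequality in (2).

Finally, take $\rho=1$ in Lemma 4.3, with a partition into $O(\varepsilon^{-s})$ cubes. Cauchy–Schwarz gives, for Lipschitz $u$,
$$\mathcal R_\mu(u)+\varepsilon^{-2}\Delta(\gamma_\varepsilon)=O(\varepsilon^{1-s}).\tag{5.1}$$
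By (4.1), $p_*\ge3-s$. If $s<1$, then $\mathcal R_\mu$ vanishes on Lipschitz fields, and hence on $L^2$. ∎

### 5.2 Self-similar measures

We use two standard consequences of the open set condition [1, 5]. Let $m$ be the self-similar measure with a positive probability vector $(v_i)$. Then $m$-almost every point has a unique coding, and the local dimension of $m$ equals, almost everywhere,
$$s(v)=\frac{\sum v_i\log v_i}{\sum v_i\log r_i}.$$
We also set
$$I(v)=\frac{\sum v_i\log(v_i/w_i)}{\sum v_i\log(1/r_i)}\ge0 .$$

**Lemma 5.1.** *If $0<s<s(v)$ and $I>I(v)$, then $m$ is an $(s,I)$-guide for $\mu$. If $v=w$, one may take $I=0$.*

*Proof.* For a word $\mathbf i$, let $r_{\mathbf i},v_{\mathbf i},w_{\mathbf i}$ be the corresponding products and $f_{\mathbf i}$ the composition. Let $S_0$ be the set of uniquely coded points. Let $\mathcal Q_j$ consist of the cylinders of the minimal words with $r_{\mathbf i}\le2^{-j}$. For such a cylinder $Q$,
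$$r_{\mathbf i}\asymp2^{-j},\qquad m_Q=(f_{\mathbf i})_\#m,\qquad\mu_Q=(f_{\mathbf i})_\#\mu .$$
Passing to a child adds a bounded number of letters, which gives (G1).

For (G2), compactness and upper semicontinuity reduce the claim to showing that lines are null. They also show that some line $\ell$ has maximal $m$-mass. Suppose this mass is positive. The identity $m(\ell)=\sum_{|\mathbf i|=l}v_{\mathbf i}\,m(f_{\mathbf i}^{-1}\ell)$ shows that every $f_{\mathbf i}^{-1}\ell$ has the same mass. So $\ell$ meets every $f_{\mathbf i}(S)$, which forces $S\subset\ell$, a contradiction. The same argument applies to $\mu$.

For (G3), use the local dimension and the strong law of large numbers. For $m$-almost every $x$, the quantities
$$\sup_{\delta>0}\delta^{-s}m(B(x,\delta))\qquad\text{and}\qquad\sup_{\mathbf j}\,r_{\mathbf j}^{\,I}\,v_{\mathbf j}/w_{\mathbf j}$$
are finite, where $\mathbf j$ ranges over the initial words of the coding of $x$. Choose a set $G_0$ with $m(G_0)\ge1-\eta$ on which both are bounded, and put $G=Q\cap f_{\mathbf i}(G_0)$. This gives the first bound in (G3). If $Q'\in\mathcal Q_{j+k}$ has word $\mathbf i\mathbf j$, then $r_{\mathbf j}\asymp2^{-k}$ and $m_Q(Q')/\mu_Q(Q')=v_{\mathbf j}/w_{\mathbf j}$. This gives the second bound. ∎

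*Proof of Theorem 1.3.* For $q=1/(1+\rho)$, put
$$E(\rho)=\rho(1-D_q)=\rho-(1+\rho)\vartheta(q).$$
The words defining $\mathcal Q_j$ satisfy $\sum w_{\mathbf i}^q\,r_{\mathbf i}^{\vartheta(q)}=1$. Hence $\sum_{Q\in\mathcal Q_j}\mu(Q)^q\le C2^{j\vartheta(q)}$. Lemma 4.3 gives, for Lipschitz $u$,
$$\mathcal R_\mu(u)+\varepsilon^{-2}\Delta(\gamma_\varepsilon)=O(\varepsilon^{E(\rho)}).\tag{5.2}$$
By (4.1), $p_*\ge2+\max E$.

For the converse, take the tilted weights $v_i=w_i^q\,r_i^{\vartheta(q)}$, and write $s=s(v)$ and $I=I(v)$. Differentiating the equation for $\vartheta$ gives $\vartheta'(q)=-(I+s)$. Taking logarithms in the definition of $v_i$ gives $s=q(I+s)+\vartheta(q)$. It follows that
$$E'(\rho)=1-s,\qquad E(\rho)=I+\rho(1-s).$$
Let $\rho$ maximize $E$ on $[0,1]$. Then $s=1$ if $0<\rho<1$, while $s\ge1$ if $\rho=0$ and $s\le1$ if $\rho=1$. In every case
$$\max E=I+(1-s)_+ .$$
Lemma 5.1 and Proposition 3.1 give $(\mathrm S_p)$ for all $p>2+\max E$. This proves the formula.

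If $\dim_HS\le1$, then $s\le1$ for every $\rho$, so the maximum is at $\rho=1$. If $D_1\ge1$, the guide $m=\mu$ gives $p_*=2$. If $D_1>1$, Proposition 3.2 and Corollary 4.2 apply. If $D_1<1$, then $E(0)=0$ and $E'(0)>0$. Hence $p_*>2$, and (5.2) gives $\mathcal R_\mu\equiv0$. ∎

*Proof of Theorem 1.4.* The bound $\mathcal D=O(\varepsilon^{p_*})$ follows from (5.1), from (5.2), or from Lemma 4.3 with $\rho=0$. For every $p>p_*$, (4.1) gives $\mathcal D\ge c_p\,\varepsilon^p$. ∎

## Appendix A. The thin slab estimate

We prove Lemma 3.3. Rescale so that $r=1$ and $0\in Q$, and write $m$ for $m_Q$. Let $\kappa>0$ be a small number, to be chosen in terms of $\eta$. Take $G$ from (G3) with $m(G)\ge1-\kappa$. For $0<s'<s$,
$$\iint_{G\times G}|x-x'|^{-s'}\,dm\,dm\le C(\kappa,s').\tag{A.1}$$

### A.1 The case $\alpha=1$

We use the Fourier form of Kaufman's energy argument [9]; see also [4]. Choose $1<s'<\min(s,2)$. Since $\mathbb P(|g\cdot\xi|\le\varepsilon)\le\varepsilon/|\xi|$, the pairs outside $G\times G$ contribute at most $2\kappa\varepsilon/\eta$. Take $\kappa=\eta^2/4$, and put $\bar m=m|_G$. By (A.1),
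$$\mathbb E\int_{\mathbb R}|\tau|^{s'-1}\bigl|\widehat{\bar m}(\tau g)\bigr|^2\,d\tau=\iiint|\tau|^{s'-1}e^{-\tau^2|x-x'|^2/2}\,d\tau\,d\bar m\,d\bar m\le C .$$
So $\bar m_g$ almost surely has a density $\phi_g$. Hölder's inequality, together with $\int\phi_g\le1$, and the Sobolev embedding $\dot H^{(s'-1)/2}(\mathbb R)\subset L^{2/(2-s')}$ give
$$\mathbb E\int\phi_g^{1+s'}\le\mathbb E\|\phi_g\|_{2/(2-s')}^2\le C .$$

Let $\phi_g^\varepsilon(\tau)$ be the average of $\phi_g$ on $[\tau-\varepsilon,\tau+\varepsilon]$. By the Hölder and Young inequalities, $\int(\phi_g^\varepsilon)^{s'}\phi_g\le\int\phi_g^{1+s'}$. Also $h\phi_g^\varepsilon\le Kh+K^{1-s'}(\phi_g^\varepsilon)^{s'}$. The pairs in $G\times G$ therefore contribute at most
$$2\varepsilon\,\mathbb E\int h(g,x)\,\phi_g^\varepsilon(g\cdot x)\,d\bar m\le2K\varepsilon\,\mathbb E\int h\,dm+CK^{1-s'}\varepsilon .$$
A large $K$ proves the lemma in this case.

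### A.2 The case $\alpha<1$

A *$\delta$-tube* is the $\delta$-neighbourhood of a line. We use the following form of the quantitative thin-tube theorem.

**Theorem A.1** (Orponen–Shmerkin–Wang [11, Corollary 2.22]). *Let $0<\alpha<s'\le1$, $C\ge1$ and $\kappa>0$. There is $\tau>0$, and for each $\delta>0$ there is $K$, with the following property. Let $m_1,m_2$ be probability measures on $B(0,C)\subset\mathbb R^2$ whose supports are at distance at least $1/C$. Suppose that $m_i(B(x,t))\le Ct^{s'}$ for all $x,t$, and that $m_i(T)\le\tau$ for all $\delta$-tubes $T$. Then there is a Borel set $H$ with $(m_1\otimes m_2)(H)\ge1-\kappa$ such that*
$$m_2\{x'\in T:(x,x')\in H\}\le K\varepsilon^\alpha$$
*for every $x$, every $\varepsilon>0$ and every $\varepsilon$-tube $T$ containing $x$.*

Choose $\alpha<s'<\min(s,1)$. Realize $g$ as $\Gamma^{\mathsf T}\varphi$, where $\Gamma$ is a $2\times d$ standard Gaussian matrix and $\varphi$ is independent and uniform on $\mathbb S^1$.

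**Step 1: balls.** Set
$$G_\Gamma=\Bigl\{x\in G:\ |\Gamma x|\le R,\ \int_G|\Gamma(x-x')|^{-s'}\,dm(x')\le R\Bigr\}.$$
By (A.1) and Markov's inequality, we can fix $R$ so that $\mathbb E\,m(G_\Gamma^c)\le2\kappa$. The planar measure $m'=\Gamma_\#(m|_{G_\Gamma})$ gives mass at most $R(2t)^{s'}$ to every ball of radius $t$.

Divide $[-R,R]^2$ into $M$ equal squares. Take them so small that the pairs of points in equal or touching squares have $m'\otimes m'$-measure at most $\kappa$. Discard these pairs, and also the pairs involving a square of mass less than $\kappa/M$. The total loss is at most $3\kappa$.

For each remaining pair of squares, the normalized restrictions of $m'$ satisfy the separation and ball conditions of Theorem A.1. The constant $C$ there does not depend on $\Gamma$, $Q$ or $d$. Let $\tau$ be the corresponding threshold.

**Step 2: tubes.** For three points put $\xi_i=x_i-x_1$. By (G2),
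$$m^{\otimes3}\{|\xi_2\wedge\xi_3|<t^2\}\le2\omega(t).$$
The variable $|\Gamma\xi_2\wedge\Gamma\xi_3|$ has the law of $|\xi_2\wedge\xi_3|$ times the absolute determinant of a $2\times2$ standard Gaussian matrix. We may therefore fix $\delta$ so small that the event
$$\mathcal E=\Bigl\{m^{\otimes3}\bigl(|\Gamma\xi_2\wedge\Gamma\xi_3|\le8R\delta\bigr)\le(\tau\kappa/M)^3\Bigr\}$$
has probability at least $1-\kappa$.

Any three points of $B(0,R)$ in a common $\delta$-tube satisfy the wedge bound in this event. So on $\mathcal E$, every $\delta$-tube has $m'$-mass at most $\tau\kappa/M$, and Theorem A.1 applies to each remaining pair of squares.

**Step 3: integration.** Fix $\Gamma\in\mathcal E$. Take the union of the sets given by Theorem A.1, each restricted to its pair of squares, and pull it back to $G_\Gamma\times G_\Gamma$. Call the result $H$. For $\Gamma\notin\mathcal E$, put $H=\emptyset$. Then
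$$m^{\otimes2}(H^c)\le\chi(\Gamma):=2m(G_\Gamma^c)+4\kappa+\mathbf 1_{\mathcal E^c},\qquad\mathbb E\chi\le9\kappa .$$
For every $x$ and $\varphi$,
$$m\{x':(x,x')\in H,\ |\varphi\cdot\Gamma(x-x')|\le\varepsilon\}\le K\varepsilon^\alpha .$$
For the pairs outside $H$, use $\mathbb P_\varphi(|\varphi\cdot v|\le\varepsilon)\le\varepsilon/|v|$ and Hölder's inequality. Conditionally on $\Gamma$, the left side of Lemma 3.3 is at most
$$K\varepsilon^\alpha\,\mathbb E_\varphi\int h\,dm+\varepsilon\,\chi(\Gamma)^{1/3}\Bigl(\iint_{|\xi|\ge\eta}|\Gamma\xi|^{-3/2}\,dm\,dm\Bigr)^{2/3}.$$
This bound does not involve $H$, so no measurable selection is needed. Since $\mathbb E|\Gamma\xi|^{-3/2}=C|\xi|^{-3/2}$, the expectation of the last term is at most $C\kappa^{1/3}\varepsilon/\eta$, with $C$ universal. Choosing $\kappa=c\,\eta^6$ proves Lemma 3.3. ∎
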